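# A Short Proof of the Minimal-Arity Criterion for Piecewise-Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koutschan, Ponomarchuk and Schicho proved that a continuous piecewise-linear function $F\colon\mathbb R^n\to\mathbb R$ is a linear combination of maxima of at most $k$ affine functions if and only if the iterated jump of $\nabla F$ along every flag of length $k-1$ is constant. We give a short, self-contained proof. One directional derivative of $F$ is expanded into products of step functions, and each product integrates to a single maximum. The theorem of Wang and Sun that $n+1$ arguments always suffice, on which the original proof relies, becomes a corollary.

**Index Terms**

Continuous piecewise-linear functions, hinging hyperplanes, hyperplane arrangements, Heaviside functions.

## I. Introduction

Wang and Sun [1] showed that every continuous piecewise-linear (CPWL) function $F\colon\mathbb R^n\to\mathbb R$ is a finite sum

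$$F=\sum_{i\in I}e_i\max(F_{i,1},\dots,F_{i,s_i}),\qquad s_i\le k, \tag{1}$$

with affine functions $F_{i,j}$, signs $e_i=\pm1$, and $k=n+1$. Allowing real coefficients $e_i$ makes no difference, since positive factors can be moved inside a maximum. Other proofs appear in [2]–[4]. The result underlies the depth bounds for ReLU networks in [4] and [5], as well as the recent theorem that two hidden layers suffice [6]. In general $n+1$ cannot be lowered [2], [3], but a particular function may need fewer arguments.

The least possible $k$ for a given $F$ was determined by Koutschan, Ponomarchuk and Schicho [7, Theorem III.3]. The simplest proof known to us is their revised one [8, Theorem III.5]. It studies how lineality spaces behave under jumps, and shows that only finitely many flags carry a non-zero jump. These flags are then removed by an induction. Each step localizes $F$ at a generic point of a longest flag, extends the germ homogeneously, splits off a linear part, and applies the Wang–Sun theorem on a complementary subspace.

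The proof given here needs none of these steps and quotes no outside result. It rests on the following observation. If affine functions $\ell_1,\dots,\ell_j$ all have slope $1$ in a direction $v$, then away from their zeros

$$\partial_v\max(0,\ell_1,\dots,\ell_j)=1-[\ell_1<0]\cdots[\ell_j<0], \tag{2}$$

where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. For generic $v$, the equations of all the hyperplanes along which $F$ bends can be scaled to have slope $1$. It therefore suffices to write $\partial_vF$ as a polynomial of degree at most $k-1$ in step functions, and this can be done one hyperplane at a time.

Polynomials in step functions, their filtration by degree, and the relation of that filtration to flags go back to Varchenko and Gelfand [9]; see [10] for recent related work. The two lemmas of Section II are in essence part of their theory, and we prove both, using the standard method of deletion and restriction [11]. The delta functions are those of [7], and the use of piecewise-constant functions in this subject is credited there to [2]. Our contribution is the passage from step functions to maxima through (2), which we have not seen used for this problem. For $n=1$ it is the classical expansion of a linear spline into hinge functions.

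Section II treats piecewise-constant functions. Section III carries out the integration, proves the criterion as Theorem III.3, and derives the bound $n+1$ together with its sharpness. We first illustrate the method on an example from [7].

**Example I.1.** Let $F=\max(0,x,y)+\max(0,-x,-y)$ and $v=(1,-1)$. The three lines along which $F$ bends have equations $\ell_1=x$, $\ell_2=-y$ and $\ell_3=(x-y)/2$, each of slope $1$ in the direction $v$. With $\theta_i:=[\ell_i<0]$ we have

$$\begin{aligned}
\partial_v\max(0,x,y)&=(1-\theta_1)(1-\theta_3)-\theta_2\theta_3,\\
\partial_v\max(0,-x,-y)&=(1-\theta_2)(1-\theta_3)-\theta_1\theta_3.
\end{aligned}$$

The quadratic terms cancel in the sum, leaving $\partial_vF=2-\theta_1-\theta_2-2\theta_3$. Where all $\ell_i$ are negative, $F$ equals $y-x$. Integrating from that region in the direction $v$ gives

$$F=y-x+\max(0,\ell_1)+\max(0,\ell_2)+2\max(0,\ell_3),$$

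so two arguments suffice.

## II. Piecewise-constant functions

Throughout this section, $\Gamma$ is a finite-dimensional real affine space. "Almost everywhere" means outside a finite union of hyperplanes.

**Definition II.1.** Let $L$ be a finite set of affine functions on $\Gamma$, none identically zero. A *cell* of $L$ is a non-empty set obtained by prescribing a strict sign for each $\ell\in L$. Cells are open and convex. A real-valued function is *piecewise-constant* (PC) *with respect to $L$* if it is defined and constant on each cell of $L$. We identify PC functions that agree almost everywhere.

Let $f$ be PC with respect to $L$, and let $H\subset\Gamma$ be a hyperplane with one side declared positive. Write $L|_H$ for the set of those restrictions $\ell|_H$, $\ell\in L$, that are not identically zero. If $x$ lies in a cell of $L|_H$, then $H$ divides a small ball around $x$ into two open halves, each contained in a cell of $L$. These two cells depend only on the cell of $L|_H$ that contains $x$.

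**Definition II.2.** The *delta function* $\Delta_f(H)$ assigns to $x$ the value of $f$ on the positive half minus its value on the negative half. Thus $\Delta_f(H)$ is PC on $H$ with respect to $L|_H$.

A *flag of length $d$* is a sequence $\mathcal H=(H_1,\dots,H_d)$ in which $H_i$ is a hyperplane of $H_{i-1}$ with a chosen positive side, where $H_0:=\Gamma$. We put $f_0:=f$, $f_i:=\Delta_{f_{i-1}}(H_i)$ and $\Delta_f(\mathcal H):=f_d$. For vector-valued $f$, delta functions are taken componentwise.

This agrees with [7, Definition II.12]. The choice of positive sides affects only the sign of $\Delta_f(\mathcal H)$.

We say that $f$ *satisfies* $(C_d)$ if $\Delta_f(\mathcal H)$ is constant for every flag $\mathcal H$ of length $d$. Thus $(C_0)$ says that $f$ is constant. For $d\ge1$, the function $f$ satisfies $(C_d)$ exactly when $\Delta_f(H)$ satisfies $(C_{d-1})$ for every hyperplane $H$. Since delta functions are linear in $f$, the condition $(C_d)$ is preserved by linear combinations.

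**Definition II.3.** For a finite set $S$ of affine functions, none identically zero, let

$$\chi_S:=\prod_{\ell\in S}[\ell<0],\qquad \chi_\emptyset:=1.$$

**Lemma II.4.** *If $|S|\le d$, then $\chi_S$ satisfies $(C_d)$.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. Let $d\ge1$ and let $H$ be a hyperplane. Let $S_0$ consist of the members of $S$ that vanish identically on $H$, and let $S_1:=S\setminus S_0$. The factor $\chi_{S_1}$ of $\chi_S$ is constant near almost every point of $H$, so

$$\Delta_{\chi_S}(H)=\Delta_{\chi_{S_0}}(H)\cdot\chi_{S_1}|_H. \tag{3}$$

The first factor on the right is a constant, because $\chi_{S_0}$ is constant on each side of $H$. If $S_0=\emptyset$, this constant is zero. Otherwise $|S_1|\le d-1$, and the induction hypothesis applies to the second factor. In both cases $\Delta_{\chi_S}(H)$ satisfies $(C_{d-1})$. □

**Lemma II.5.** *If $f$ is PC with respect to $L$ and satisfies $(C_d)$, then there are real numbers $c_S$ such that, on every cell of $L$,*

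$$f=\sum_{S\subseteq L,\ |S|\le d}c_S\,\chi_S.$$

*Proof.* Both sides are constant on cells, so equality almost everywhere is enough. We use induction on $|L|$, for all $\Gamma$ and $d$ at once. If $L=\emptyset$ or $d=0$, then $f$ is constant and the claim holds. Otherwise pick $\ell\in L$ and put $L':=L\setminus\{\ell\}$. If $\ell$ is constant or a multiple of a member of $L'$, then $L$ and $L'$ have the same cells, and the induction hypothesis gives the claim.

In the remaining case, $H:=\{\ell=0\}$ is a hyperplane on which no member of $L'$ vanishes identically. Take $\{\ell<0\}$ as its positive side. The function $\Delta_f(H)$ satisfies $(C_{d-1})$ and is PC with respect to $L|_H=L'|_H$, which has fewer elements than $L$. Applying the induction hypothesis on $H$, and lifting each member of $L'|_H$ to a member of $L'$, we obtain

$$\Delta_f(H)=\sum_{S\subseteq L',\ |S|\le d-1}b_S\,\chi_S|_H.$$

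Define

$$g:=f-\sum_{S\subseteq L',\ |S|\le d-1}b_S\,\chi_{S\cup\{\ell\}}. \tag{4}$$

By (3), the delta function of $\chi_{S\cup\{\ell\}}$ along $H$ is $\chi_S|_H$. Hence $\Delta_g(H)=0$.

A cell $P$ of $L'$ either is a cell of $L$ or is cut by $H$ into two cells of $L$. In the second case, the values of $g$ on the two parts differ by the value of $\Delta_g(H)$ on $P\cap H$, which is zero. So $g$ is PC with respect to $L'$. It also satisfies $(C_d)$, by Lemma II.4. The induction hypothesis expands $g$ in the required form, and (4) then does the same for $f$. □

## III. Minimal decomposition

Let $F\colon\mathbb R^n\to\mathbb R$ be CPWL. Choose a finite set $L$ of non-constant affine functions such that $F$ is affine on each cell of $L$, for instance equations of the hyperplanes that bound its linear regions. Choose a vector $v$ with $\partial_v\ell\ne0$ for all $\ell\in L$, and divide each $\ell$ by the number $\partial_v\ell$. The cells do not change, and now

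$$\ell(x+tv)=\ell(x)+t\qquad\text{for all }\ell\in L,\ x\in\mathbb R^n,\ t\in\mathbb R. \tag{5}$$

Consequently, for every $x$, the point $x+tv$ lies in a cell for all but finitely many $t$. For all sufficiently negative $t$ it lies in

$$P_-:=\{y\in\mathbb R^n\mid \ell(y)<0\text{ for all }\ell\in L\}.$$

In particular $P_-$ is a cell. Let $A$ be the affine function that agrees with $F$ on $P_-$. For $S=\{\ell_1,\dots,\ell_j\}\subseteq L$ put

$$M_S:=\max(0,\ell_1,\dots,\ell_j),\qquad M_\emptyset:=0.$$

**Lemma III.1.** *If $\partial_vF=\sum_{S\subseteq L}c_S\chi_S$ on every cell of $L$, then $F=A-\sum_{S\subseteq L}c_SM_S$ on $\mathbb R^n$.*

*Proof.* For $S\ne\emptyset$, Eq. (5) gives $M_S(x+tv)=\max\bigl(0,\,t+\max_{\ell\in S}\ell(x)\bigr)$. Hence $\partial_vM_S=1-\chi_S$ at every point of every cell, and this also holds for $S=\emptyset$. The continuous function

$$R:=F-A+\sum_{S\subseteq L}c_SM_S$$

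therefore has the same constant derivative $\partial_vR=\sum_Sc_S-\partial_vA$ on all cells. This constant is zero, since $R$ vanishes on $P_-$. So for every $x$, the continuous function $t\mapsto R(x+tv)$ has derivative zero at all but finitely many $t$, and it vanishes for sufficiently negative $t$. It is identically zero, whence $R(x)=0$. □

Because $\partial_wF=\langle\nabla F,w\rangle$, the gradient $\nabla F$ satisfies $(C_d)$ if and only if $\partial_wF$ does for every $w\in\mathbb R^n$.

**Example III.2.** For $F=\max(0,x_1,\dots,x_n)$ and $w=(1,\dots,1)$ we have $\partial_wF=1-\chi_S$ with $S=\{x_1,\dots,x_n\}$. Consider the flag $\mathcal H$ given by $H_i=\{x_1=\dots=x_i=0\}$ for $1\le i\le n-1$. Repeated use of (3) shows that $\Delta_{\chi_S}(\mathcal H)=\pm[x_n<0]$ on the $x_n$-axis. This is not constant, so $\nabla F$ does not satisfy $(C_{n-1})$.

**Theorem III.3** (Koutschan, Ponomarchuk, Schicho [7]). *Let $F\colon\mathbb R^n\to\mathbb R$ be CPWL and let $k\ge1$. Then $F$ is a linear combination of maxima of at most $k$ affine functions if and only if $\Delta_{\nabla F}(\mathcal H)$ is constant for every flag $\mathcal H$ of length $k-1$.*

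*Proof.* ($\Rightarrow$) By linearity we may assume that $F=\max(g_1,\dots,g_s)$, where $s\le k$ and the affine functions $g_i$ are distinct. Put $S_i:=\{g_j-g_i\mid j\ne i\}$. At almost every point the maximum is attained by exactly one $g_i$, namely the one with $\chi_{S_i}=1$. Thus, for every $w\in\mathbb R^n$,

$$\partial_wF=\sum_{i=1}^s(\partial_wg_i)\,\chi_{S_i}.$$

The coefficients $\partial_wg_i$ are constants and $|S_i|\le k-1$. By Lemma II.4, every $\partial_wF$ satisfies $(C_{k-1})$, and hence so does $\nabla F$.

($\Leftarrow$) Choose $L$, $v$ and $A$ as at the start of this section. The function $\partial_vF$ is PC with respect to $L$ and satisfies $(C_{k-1})$. By Lemma II.5, on every cell of $L$,

$$\partial_vF=\sum_{S\subseteq L,\ |S|\le k-1}c_S\,\chi_S. \tag{6}$$

Lemma III.1 turns this into

$$F=A-\sum_{S\subseteq L,\ 1\le|S|\le k-1}c_S\,M_S. \tag{7}$$

Here $A$ is a maximum with one argument, and $M_S$ is a maximum with $|S|+1\le k$ arguments. □

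The proof gives somewhat more than the statement. The implication ($\Leftarrow$) uses only the scalar function $\partial_vF$, so a single generic directional derivative determines the minimal number of arguments:

$$k^*=1+\min\{d\ge0\mid \partial_vF\text{ satisfies }(C_d)\}.$$

Equivalently, $k^*$ is the least $k$ for which (6), read as a linear system in the $c_S$ with one equation per cell, is solvable. Any solution yields an optimal decomposition (7). Apart from $A$, this decomposition has at most $\sum_{j=1}^{k^*-1}\binom{|L|}{j}$ terms, and their arguments all belong to $L\cup\{0\}$.

Since the general upper and lower bounds were not used above, we can now deduce them.

**Corollary III.4** ([1]–[3]). *Every CPWL function on $\mathbb R^n$ is a linear combination of maxima of at most $n+1$ affine functions. For $\max(0,x_1,\dots,x_n)$, the number $n+1$ cannot be lowered.*

*Proof.* A flag of length $n$ ends in a point, and every function on a point is constant. So the condition of Theorem III.3 always holds for $k=n+1$. By Example III.2, it fails for $k=n$ and $F=\max(0,x_1,\dots,x_n)$. □
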